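# Optimal Measurement Matrices in the Sparse Limit: When Mutually Unbiased Bases Beat Random Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector approximate message passing (VAMP) and vector approximate survey propagation (VASP) are analyzed for measurement matrices with uniformly random singular vectors, but they are applied to correlated matrices. This paper asks whether random singular vectors are at least the most informative choice. We consider a real linear model with Gaussian noise and i.i.d. sparse inputs whose nonzero values are symmetric and bounded. The sparsity $\rho$ tends to zero, while the column energy and the number of active inputs per measurement stay fixed. We bound the mutual information per measurement of every matrix that meets the energy constraint, up to an error $o(\rho)$. The bound has a phase transition at an explicit threshold. Below the threshold, Haar matrices attain it. Above the threshold, Haar matrices are strictly worse than block-diagonal matrices of mutually unbiased bases with the same singular values, and these attain the bound at the redundancies $2^{2j-1}+1$. Consequently, there are Kronecker-correlated channels that carry more information than their randomly rotated counterparts.

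## I. Introduction

Approximate message passing [1] and its variants describe high-dimensional estimation by a few scalar equations. For VAMP [2], and for the VASP algorithm of Chen, Zhang and Zhu [3], these equations involve the measurement matrix only through its singular values. The same holds for the replica analysis of Takahashi and Kabashima [4], on which VASP is built. The underlying assumption is that the singular vectors are Haar distributed. The correlated matrices simulated in [3] follow the Kronecker model instead, so it matters what the spectral prediction says about other singular vectors.

Several partial answers are known. For sufficiently delocalized matrices, first-order algorithms behave as they do for Haar matrices [5], [6]. For the Kronecker model, Hatabu, Takeda and Kabashima [7] found by the replica method that the spectral prediction becomes inexact at fourth order in the correlation. For Gaussian inputs, the singular vectors are irrelevant, and every equal-norm tight frame is optimal [8]. For non-Gaussian inputs, replica studies compare spectra within rotation-invariant ensembles [9], [10], and random rotations are used as precoders [11]. Optimizing the right singular vectors is known to be the hard part of precoder design [12]. Deterministic frames have been observed to match Haar matrices in related problems [13], [14]. A natural guess is therefore that, for symmetric i.i.d. inputs, a large random rotation is the best choice.

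In this paper, we show that this guess is false, and we find what replaces it in a sparse limit. The model is
$$y=Hx+w,\qquad H\in\mathbb R^{M\times N},\qquad w\sim\mathsf N(0,I).$$
The inputs $x_i=B_i\xi_i$ are i.i.d., where $B_i\sim\mathrm{Bernoulli}(\rho)$ and $\xi_i\sim\nu$ are independent. The law $\nu$ is symmetric and has bounded support. Its moments are $\mu_k$, with $\mu_2=1$. We fix $\nu$, a load $\beta>0$ and an energy $P>0$, and we set
$$N=rM,\qquad \rho=\beta/r,$$
where the integer $r$ tends to infinity. A matrix is *admissible* if all its columns have squared norm at most $P$. We write $\mathcal I(H)$ for the mutual information between $x$ and $y$, in nats.

Within this model, our contributions are threefold:

(i) We bound $\mathcal I(H)/M$ for every admissible matrix of every size, up to $o(\rho)$.

(ii) We show that Haar matrices attain this bound exactly when an explicit parameter $\theta$ is at most $\theta_*\approx0.787$. For $\theta>\theta_*$, mutually unbiased bases do strictly better for all large $r$, and they attain the bound along $r=2^{2j-1}+1$.

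(iii) We deduce that, for Kronecker channels, the Haar value of the mutual information is in general neither an upper bound nor a lower bound.

The proofs expand relative entropy in cumulants, as in the entropic Edgeworth expansion [15], and they control tensor contractions, as in fourth-moment theorems [16]. Here the dimension is unbounded and one family of contractions is not small. It must be summed to all orders, and this sum produces the transition.

This paper is organized as follows. Section II states the main theorem and reformulates it in terms of non-Gaussianity. Section III proves the bound for all matrices. Section IV evaluates mutually unbiased bases. Section V treats Haar and Kronecker matrices, and the last section concludes.

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm. The entrywise power of a matrix $g$ is $g^{\circ p}$. The $(p,p')$ *flattening* of a tensor is the matrix whose rows carry $p$ of its indices and whose columns carry the other $p'$. A tensor of order four is identified with its $(2,2)$ flattening. Sums over $k$ run over even integers. Wick ordering ${:}F{:}$ is recalled in the Appendix. Constants $C$ never depend on $M$, $r$ or the matrix.

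## II. Reformulation of the Design Problem

### A. The Main Result

The Gaussian bound and Jensen's inequality give $\mathcal I(H)\le\frac M2\log(1+\beta P)$ for admissible $H$. We study the normalized loss
$$\Lambda(H)\triangleq\frac{\frac M2\log(1+\beta P)-\mathcal I(H)}{N\rho^2}.$$
The loss per measurement is $\beta\rho\Lambda(H)$. Define
$$\gamma\triangleq\frac{P}{1+\beta P},\qquad \theta\triangleq\frac{\mu_4\beta\gamma^2}{2},\qquad d_k\triangleq\frac{\mu_k^2\gamma^k}{2\,k!},\qquad d\triangleq\sum_{k\ge4}d_k,$$
$$\psi(\theta)\triangleq\frac{3\,(\theta-\log(1+\theta))}{\theta^2}=3\int_0^1\frac{u\,\mathrm du}{1+\theta u}.$$
The function $\psi$ is $1$-Lipschitz and decreases from $3/2$ to $0$. Let $\theta_*\approx0.787$ solve $\psi(\theta_*)=1$.

We compare two designs. Both satisfy $HH^{\mathsf T}=rP\,I$, so they have the same singular values.

- $H_{\rm Haar}$ is $\sqrt{rP}$ times the first $M$ rows of a Haar orthogonal $N\times N$ matrix. As $M\to\infty$, a rescaling by $1-o(1)$ makes it admissible and changes $\mathcal I/M$ by $o(1)$.
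- $H_{\rm MUB}$ is block diagonal. Each block is $\sqrt P$ times the $m\times rm$ matrix formed by $r$ *mutually unbiased bases* of $\mathbb R^m$. These are orthonormal bases in which vectors from different bases have inner product $\pm m^{-1/2}$.

For $m=4^j$, Kerdock codes provide $m/2+1$ such bases [17].

**Theorem 1.** *In the model of Section I, the following hold as $r\to\infty$.*

*(a) Uniformly over all $M$ and all admissible $H$,*
$$\Lambda(H)\ge d-(1-\psi(\theta))_+\,d_4-o(1).$$

*(b) The upper and lower limits of $\mathbb E\,\Lambda(H_{\rm Haar})$ as $M\to\infty$ both equal $d+o(1)$.*

*(c) If $r\le m/2+1\le Cr$, then for any number of blocks,*
$$\Lambda(H_{\rm MUB})=d-\frac{2r}{m}(1-\psi(\theta))\,d_4+o(1).$$

Hence
$$\sup_{M,\ H\text{ admissible}}\frac{\mathcal I(H)}M=\frac12\log(1+\beta P)-\beta\rho\Big[\min\{1,\psi(\theta)\}\,d_4+\sum_{k\ge6}d_k\Big]+o(\rho).$$
This holds along all $r$ when $\theta\le\theta_*$, and along $r=2^{2j-1}+1$ when $\theta>\theta_*$. For any large $r$, the least $m=4^j$ with $r\le m/2+1$ has $2r/m>1/4$. So Haar matrices are strictly suboptimal for all large $r$ when $\theta>\theta_*$.

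For example, take active symbols $\pm1$, $\beta=0.2$ and $P=20$. Then $\gamma=4$ and $\theta=1.6$. The limiting loss is about $9.15$ for Haar matrices and about $7.85$ for the optimal design.

### B. Reformulation as Non-Gaussianity

For a centered random vector $Y$, let $D(Y)$ be its relative entropy with respect to the Gaussian law with the same covariance. Writing $D(H)=D(y)$, we have
$$\mathcal I(H)=\tfrac12\log\det(I+\rho HH^{\mathsf T})-D(H).\tag{1}$$
By data processing, $D$ does not increase under linear maps or the addition of independent Gaussian noise. Also, $D(H)$ depends only on $H^{\mathsf T}H$ and is nondecreasing in it.

A *normalized model* is a vector
$$Y=\sum_i x_ia_i+w',\qquad \operatorname{Cov}(Y)=I,$$
where $w'$ is independent, centered, nondegenerate Gaussian noise. In particular, $\rho\sum_ia_ia_i^{\mathsf T}\preceq I$.

Let $p$ be the density of $Y$. Put $\zeta=\nabla\log p(Y)+Y$ and $J(Y)=\mathbb E|\zeta|^2$. For an independent standard Gaussian vector $Z$, the vector $Y_t=\sqrt t\,Y+\sqrt{1-t}\,Z$ is the normalized model with columns $\sqrt t\,a_i$. We use de Bruijn's identity and the contraction of relative Fisher information [18]:
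$$D(Y)=\int_0^1J(Y_t)\frac{\mathrm dt}{2t},\qquad J(Y_t)\le tJ(Y).\tag{2}$$
For a polynomial vector field $\phi$, integration by parts gives
$$Q(\phi)\triangleq2\,\mathbb E[Y\cdot\phi(Y)-\operatorname{div}\phi(Y)]-\mathbb E|\phi(Y)|^2=J(Y)-\mathbb E|\zeta-\phi(Y)|^2.\tag{3}$$

Let $g_{ij}=a_i\cdot a_j$, and let $c_k=\rho\mu_k+O(\rho^2)$ be the $k$th cumulant of $x_i$. The odd cumulants of $Y$ vanish. For even $k\ge4$, its cumulant tensors are
$$K_k=c_k\sum_ia_i^{\otimes k},\qquad |K_k|^2=c_k^2\sum_{i,j}g_{ij}^k.$$
We take $\rho\le1/6$, so that $\rho/2\le c_4=\rho\mu_4-3\rho^2\le\rho\mu_4$. Then $T\triangleq K_4$ is a positive semidefinite operator on matrices. Let $\tau_j$ be its nonzero eigenvalues, with orthonormal symmetric eigenmatrices $V_j$. The $\tau_j$ are also the nonzero eigenvalues of $c_4g^{\circ2}$.

## III. A Bound for Every Matrix

In Subsections A and B, $Y$ is a normalized model with
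$$|a_i|^2\le\Gamma,\qquad \epsilon_i\triangleq\rho\sum_jg_{ij}^4\le\epsilon\le1\quad\text{for all }i.\tag{4}$$
We fix an even $n\ge4$. Constants may depend on $n$, $\Gamma$ and $\nu$. Note that $|K_k|\le C|T|$ for each fixed $k$, and that $\rho\sum_i\epsilon_i\le4|T|^2$.

### A. Analysis of the Cumulant Expansion

For $W=\sum_jw_jV_j\otimes V_j$, define the symmetric tensor
$$\widetilde W_{1234}=W_{1234}+W_{1324}+W_{1423},$$
where the digits stand for indices. By symmetry,
$$|\widetilde W|^2=3\langle W,\widetilde W\rangle,\qquad\langle T,\widetilde W\rangle=3\langle T,W\rangle.\tag{5}$$

**Lemma 1.** *(a) For each fixed $p\ge1$, $\rho\|g^{\circ p}\|\le C$. Moreover, $\|T\|\le C$. For each fixed $k\ge4$, every other $(p,p')$ flattening of $K_k$ with $p,p'\ge1$ has operator norm at most $C\epsilon^{1/4}$.*

*(b) If $0\le w_j\le b\tau_j^2$ for all $j$, then $\|\widetilde W-W\|\le Cb\sqrt\epsilon$.*

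*Proof.* We have $\rho\|g\|\le1$ and $\rho\sum_jg_{ij}^2\le\Gamma$. For $p\ge3$, Cauchy–Schwarz gives $\rho\sum_j|g_{ij}|^p\le C\sqrt\epsilon$. These row sums bound $\rho\|g^{\circ p}\|$. The $(p,p')$ flattening of $K_k$ has norm at most $|c_k|(\|g^{\circ p}\|\|g^{\circ p'}\|)^{1/2}$. Unless $p=p'=2$, one of $p,p'$ is at least $3$. This proves (a).

The matrix $W_{1324}$ is $\sum_jw_jV_j\otimes V_j$, with $\otimes$ now read as the Kronecker product. The matrix $W_{1423}$ differs from it by a permutation of columns. Since $\pm2V\otimes V\preceq V^2\otimes I+I\otimes V^2$, both have norm at most $b\|\sum_j\tau_j^2V_j^2\|$. The last sum is the Gram matrix of the $(1,3)$ flattening of $K_4$, so (b) follows from (a). ∎

We now choose a test field. Put
$$W=T^2(2+T)^{-1},\qquad U_4=T-\widetilde W,\qquad U_k=K_k\quad(k\ge6),$$
$$\phi_n(Y)=\sum_{k=4}^n\frac{U_k\cdot{:}Y^{\otimes(k-1)}{:}}{(k-1)!}.\tag{6}$$

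**Proposition 1.** *Under (4),*
$$Q(\phi_n)=\sum_{k=4}^n\frac{|K_k|^2}{(k-1)!}-\sum_j\frac{\tau_j^3}{2(2+\tau_j)}+O(\epsilon^{1/4}|T|^2),\tag{7}$$
$$D(Y)\ge\sum_{k=4}^n\frac{|K_k|^2}{2\,k!}-\frac1{48}\sum_j\tau_j^2\big(3-2\psi(\tau_j/2)\big)-C\epsilon^{1/4}|T|^2.\tag{8}$$

*Proof.* We expand by Lemma 3(a). Every $U_k$ has norm at most $C|T|$.

(S1) *The linear term.* The Hermite recursion gives
$$Y\cdot\phi_n-\operatorname{div}\phi_n=\sum_k\frac{\langle U_k,{:}Y^{\otimes k}{:}\rangle}{(k-1)!}.$$
The partition with one block contributes $\langle U_k,K_k\rangle$. A partition with several blocks $B$ requires $k\ge8$, and it contributes $c_k\sum_i\prod_B\langle K_{|B|},a_i^{\otimes|B|}\rangle$. Each factor is at most $C\epsilon_i$ in absolute value, so this contribution is $O(\epsilon|T|^2)$.

(S2) *Small terms in $\mathbb E|\phi_n|^2$.* Each term joins some $U_k$ and $U_l$ along one index. Their other indices are partitioned into pairs between the two tensors and blocks of size at least four.

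Suppose that some blocks lie entirely on one tensor, say $U_k$. Then $k\ge6$. Contracting all such blocks leaves a tensor $c_k\sum_i\omega_ia_i^{\otimes p}$ with $p\ge1$ and $|\omega_i|\le C\epsilon_i$. Its squared norm is at most
$$C\rho^2\|g^{\circ p}\|\sum_i\epsilon_i^2\le C\epsilon|T|^2.$$
Blocks that meet both tensors act as flattenings, whose operator norms are bounded. So the term is $O(\sqrt\epsilon|T|^2)$.

Now suppose that every block meets both tensors. If some block is not of type $(2,2)$, the term is $O(\epsilon^{1/4}|T|^2)$ by Lemma 1(a). Otherwise $k=l$. If $k\ge6$ and there is a block, we contract it with $U_k$. The result has norm at most $|T|$ times the operator norm of the $(2,k-2)$ flattening of $K_k$. So this term is also $O(\epsilon^{1/4}|T|^2)$.

(S3) *The remaining terms.* These are the $(k-1)!$ complete pairings for $k=l$, and nine terms with one $(2,2)$ block for $k=l=4$. After completing the square in $U_4$, we get
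$$Q(\phi_n)=\sum_{k=4}^n\frac{|K_k|^2}{(k-1)!}-\frac16|\widetilde W|^2-\frac14\operatorname{Tr}(U_4TU_4)+O(\epsilon^{1/4}|T|^2).$$
The operator $\widetilde W-W$ has operator norm $O(\sqrt\epsilon)$ and Frobenius norm $O(|T|)$. Also, $\operatorname{Tr}W\le|T|^2/2$. By (5), up to errors $O(\sqrt\epsilon|T|^2)$,
$$|\widetilde W|^2=3|W|^2,\qquad \operatorname{Tr}(U_4TU_4)=\operatorname{Tr}\big(T(T-W)^2\big).$$
An eigenvalue $\tau$ therefore subtracts
$$\frac{\tau^4}{2(2+\tau)^2}+\frac{\tau^3}{(2+\tau)^2}=\frac{\tau^3}{2(2+\tau)},$$
which proves (7).

(S4) *Integration.* The model $Y_t$ also satisfies (4). Its cumulants are $t^{k/2}K_k$ and its eigenvalues are $t^2\tau_j$. We apply (3) and (7) to $Y_t$ and integrate by (2). This gives (8), because
$$\int_0^1\frac{t^6\tau^3}{2(2+t^2\tau)}\frac{\mathrm dt}{2t}=\frac{\tau^2}{48}\big(3-2\psi(\tau/2)\big).\tag{9}$$
∎

### B. Elimination of the Eigenvalues

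Large eigenvalues of $T$ lower the bound (8), but they also force $|T|$ to be large. The factor $3$ in (11) below plays the same role as in Sidel'nikov's fourth-moment inequality for spherical codes [19].

**Proposition 2.** *Assume (4), $\rho\le\epsilon^{1/3}$, and $\tau_j\le2\vartheta\le C$ for all $j$. If $\epsilon$ is small enough, then*
$$D(Y)\ge\big(\min\{1,\psi(\vartheta)\}-C\epsilon^{1/6}\big)\frac{c_4^2}{48}\sum_i|a_i|^8+\sum_{k=6}^n\frac{c_k^2}{2\,k!}\sum_i|a_i|^{2k}.$$

*Proof.* Put $\delta=\epsilon^{1/6}$, $\Sigma=\sum_{\tau_j\ge\delta}\tau_j^2$ and $\mathcal E=c_4^2\sum_i|a_i|^8$.

The diagonal of $c_4g^{\circ2}$ has squared Frobenius norm $\mathcal E$ and operator norm at most $C\rho\le C\delta^2$. Weyl's inequality, applied to the off-diagonal part, gives
$$|T|^2\ge\mathcal E+(1-C\delta)\Sigma.\tag{10}$$

Next, let $W=T\,1_{\{T\ge\delta\}}$. Lemma 1(b) applies with $b=1/\delta$, and $\operatorname{Tr}W\le\Sigma/\delta$. By (5), $|\widetilde W|^2\le3\Sigma(1+C\delta)$ and $3\Sigma\le|T||\widetilde W|$. Hence
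$$3\Sigma\le(1+C\delta)|T|^2.\tag{11}$$

The function $3-2\psi(\tau/2)$ is increasing and is at most $\tau$. So $48$ times the part of (8) that involves $T$ is at least
$$|T|^2-(3-2\psi(\vartheta))\Sigma-C\delta|T|^2.$$
With $\psi_0=\min\{1,\psi(\vartheta)\}$, this is at least
$$\psi_0(|T|^2-\Sigma)+(1-\psi_0)(|T|^2-3\Sigma)-C\delta|T|^2.$$
By (11), the middle term is at least $-C\delta|T|^2$, and $|T|^2\le2(|T|^2-\Sigma)$. By (10), the whole expression is then at least $(\psi_0-C\delta)\mathcal E$.

For $k\ge6$, we keep only the terms $i=j$ in $|K_k|^2$. The others are nonnegative because $k$ is even. ∎

### C. Proof of Theorem 1(a)

An arbitrary matrix need not satisfy (4). We enforce it by discarding a few output directions. We may assume that $\Lambda(H)\le d+1$. By (1), both $D(H)$ and
$$\tfrac M2\log(1+\beta P)-\tfrac12\log\det(I+\rho HH^{\mathsf T})$$
then lie in $[0,C\rho M]$. Fix a small $\epsilon>0$ and put $\Gamma=2\gamma$.

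(S1) *Flattening the spectrum.* Let $\lambda_j$ be the eigenvalues of $\operatorname{Cov}(y)/(1+\beta P)$. Since $\sum_j\lambda_j\le M$, we have
$$\sum_j(\lambda_j-1-\log\lambda_j)\le C\rho M.$$
So all but $C_\epsilon\rho M$ of them lie in $[1-\epsilon,1+\epsilon]$. We project $y$ onto the corresponding eigenspace and whiten it. This gives a normalized model $Y^0$ with $D(Y^0)\le D(H)$. Its columns satisfy
$$|a_i^0|^2\le\gamma+C\epsilon,\qquad(\beta\gamma-C\epsilon)I\preceq\rho\sum_ia_i^0a_i^{0\mathsf T}\preceq(\beta\gamma+C\epsilon)I.\tag{12}$$

(S2) *Removing non-Gaussian directions.* Choose a maximal orthonormal family $u_1,\dots,u_L$ such that
$$\rho\sum_i(a_i^0\cdot u_j)^4>\epsilon/\Gamma^2\quad\text{for each }j.$$
Each $u_j\cdot Y^0$ has variance one, fourth cumulant at least $\epsilon/(2\Gamma^2)$, and eighth moment at most $C$.

For densities $p$ and $p'$, Cauchy–Schwarz gives
$$|\mathbb E_pf-\mathbb E_{p'}f|^2\le2(\mathbb E_pf^2+\mathbb E_{p'}f^2)\int(\sqrt p-\sqrt{p'})^2,$$
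and the integral is at most the relative entropy. Taking $f(t)=t^4$ yields $D(u_j\cdot Y^0)\ge\epsilon^2/C$. Relative entropy with respect to a product measure is superadditive, so $L\le C_\epsilon\rho M$.

(S3) *Conclusion.* Let $Y$ be the projection of $Y^0$ onto the orthogonal complement of the $u_j$, with columns $a_i$. By maximality, $Y$ satisfies (4). It still satisfies (12), and its dimension is at least $(1-C_\epsilon\rho)M$. Taking traces and row sums gives
$$\frac1N\sum_i|a_i|^2\ge\gamma-C\epsilon-C_\epsilon\rho,\qquad\tau_j\le c_4\max_i\sum_lg_{il}^2\le2\theta+C\epsilon.$$
We have $N\rho^2\Lambda(H)\ge D(H)\ge D(Y)$. Proposition 2 and Jensen's inequality give, uniformly in $M$ and $H$,
$$\Lambda(H)\ge\min\{1,\psi(\theta)\}d_4+\sum_{k=6}^nd_k-C\epsilon^{1/6}-o(1).$$
Let $r\to\infty$, then $\epsilon\to0$, and then $n\to\infty$. ∎

## IV. Mutually Unbiased Bases

We now show that, for mutually unbiased bases, the field (6) approximates the true $\zeta$. The bound (8) then becomes an equality in the limit.

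Mutual information is additive over blocks, so we treat one block. Thus $M=m$, $N=rm$ and $N\rho^2=O(1)$. After normalization, $|a_i|^2=\gamma$ and $\rho\sum_ia_ia_i^{\mathsf T}=qI$, where $q\triangleq\beta\gamma<1$. Condition (4) holds with $\epsilon=O(\rho)$. Define
$$L_k\triangleq\rho\mu_k\sum_ia_i^{\otimes k},\qquad|L_k|^2=N\rho^2\mu_k^2\gamma^k\big(1+(r-1)m^{1-k/2}\big).\tag{13}$$
For $k\ge4$, we have $|L_k|\le C^k$, and $|K_k-L_k|\to0$ for each $k$.

The matrix $g^{\circ2}/\gamma^2$ has identity blocks on its diagonal and entries $1/m$ elsewhere. So it has one eigenvalue $r$, and its other eigenvalues are $0$ or $1$. Consequently, $L_4$ has the eigenvalue $2\theta$, with eigenmatrix $I/\sqrt m$. It has at most $N$ other nonzero eigenvalues, each $O(\rho)$.

### A. An Identity for Posterior Means

Put
$$s=\sum_ix_ia_i,\qquad\sigma^2=1-q,\qquad z=w'/\sigma^2,\qquad e=s-qz=Y-z.$$
Since $\nabla\log p(Y)=-\mathbb E[z\mid Y]$, we have $\zeta=\mathbb E[e\mid Y]$. We write $X\simeq X'$ if $\|\mathbb E[X-X'\mid Y]\|_2\to0$.

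Wick ordering now refers to the pair $(s,z)$. By (13), Lemma 3(b) applies to this pair. For a polynomial $F$, we write $|F|$ for the Frobenius norm of its coefficients.

**Lemma 2.** *Let $F(s,z)$ be an $m\times m$ matrix polynomial of bounded degree. Suppose that $|F|=O(1)$ or that $F=I$. Then*
$${:}Fe{:}\ \simeq\ \sum_{k\ge4}\frac{\rho\mu_k}{(k-1)!}\sum_i{:}(a_i\cdot z+a_i\cdot\nabla_s)^{k-1}Fa_i{:}\,,\tag{14}$$
*and the $k$th term has $L^2$ norm at most $C^k/\sqrt{k!}$.*

*Proof.* (S1) For $h\in\mathbb R^m$, define
$$\mathcal S_h\Phi=\exp\Big(h\cdot z-\frac{|h|^2}{2\sigma^2}\Big)\,\Phi\Big(s+h,\,z-\frac h{\sigma^2}\Big).$$
This moves $h$ from the noise to the signal and leaves $Y$ unchanged. A check on exponentials shows that $\mathcal S_h{:}F{:}={:}\exp(h\cdot z)F(s+h,z){:}$. Put
$$\Psi_i=\int\xi\,\mathcal S_{\xi a_i}{:}Fa_i{:}\ \nu(\mathrm d\xi).$$
We condition on $B_i=1$ and $\xi_i=\xi$, and shift the Gaussian noise by $\xi a_i$. This gives an exact identity of Stein–Mecke type:
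$$\mathbb E[x_i{:}Fa_i{:}\mid Y]=\frac{\rho}{1-\rho}\,\mathbb E[(1-B_i)\Psi_i\mid Y].$$
Summing over $i$, we find that $({:}F{:})\,s$ has the same conditional mean as
$$\rho\sum_i\Psi_i+\mathcal R,\qquad\mathcal R\triangleq\frac\rho{1-\rho}\sum_i(\rho-B_i)\Psi_i.$$

Expanding $\rho\sum_i\Psi_i$ in powers of $\xi$ gives the series in (14), together with a term $k=2$. That term is $q\,{:}Fz{:}+q\,{:}\operatorname{div}_sF{:}$. On the other side, $({:}F{:})\,s={:}Fs{:}+q\,{:}\operatorname{div}_sF{:}$. Their difference is ${:}Fe{:}$. So (14) follows once $\|\mathcal R\|_2\to0$.

(S2) If $F=I$, the $\Psi_i$ depend only on $z$, and $\mathbb E|\mathcal R|^2\le CN\rho^3\to0$.

If $|F|=O(1)$, Lemma 3(b) and Hölder's inequality give $\|\Psi_i\|_8\le C|Fa_i|$. Moreover, $\sum_i|Fa_i|^2\le C/\rho$. With $b_i=|\rho-B_i|$, Cauchy–Schwarz and Hölder give
$$\mathbb E|\mathcal R|^2\le C\rho^2\Big\|\sum_lb_l\Big\|_4\sum_i\|b_i\|_2\|\Psi_i\|_8^2\le C\rho^2\cdot N\rho\cdot\rho^{1/2}\cdot\rho^{-1}\to0.$$

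(S3) Apart from the factor $1/(k-1)!$, the $k$th term is a Wick polynomial whose coefficients are contractions of $L_k$ with those of $F$. They have norm at most $C^k$. The polynomial has bounded degree in $s$ and degree at most $k+C$ in $z$.

The vector $z$ is Gaussian and independent of $s$, and $\mathbb E|A\cdot{:}z^{\otimes l}{:}|^2\le l!\,\sigma^{-2l}|A|^2$ for any tensor $A$. We integrate over $z$ first and then apply Lemma 3(b) to $s$. This gives the stated bound. ∎

The bound is summable uniformly in $r$. So we may pass to the limit in (14) term by term.

### B. Computation of the Score

Lemma 2 with $F=I$ gives
$$e\simeq\sum_{k\ge4}\frac{L_k\cdot{:}z^{\otimes(k-1)}{:}}{(k-1)!}.\tag{15}$$

Call a sequence of symmetric tensors of fixed order *flat* if its Frobenius norms are bounded and all its $(p,p')$ flattenings with $p,p'\ge1$ tend to zero in operator norm. By Lemma 1(a), $L_k$ is flat for $k\ge6$.

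Let $\Pi=I\otimes I/m$ be the projection onto the eigenmatrix $I/\sqrt m$. Then $\|\widetilde\Pi-\Pi\|\le2/m$, and the $(1,3)$ flattening of $\widetilde\Pi$ has norm $O(m^{-1/2})$. Hence $L_4^\circ\triangleq L_4-2\theta\widetilde\Pi$ is also flat.

(S1) *Flat terms.* Let $A$ be flat, of order $l$. Since $z=Y-e$, telescoping gives
$$A\cdot z^{\otimes(l-1)}=A\cdot Y^{\otimes(l-1)}-Fe,\qquad F=\sum_{j=0}^{l-2}A\cdot\big(z^{\otimes j}\otimes Y^{\otimes(l-2-j)}\big).$$
In (14), each coefficient is a contraction of $A$ with $L_k$ along $p$ indices, where $1\le p\le l-1$. Its norm is at most $|L_k|$ times the operator norm of a flattening of $A$, so it tends to zero. Thus
$$A\cdot{:}z^{\otimes(l-1)}{:}\simeq A\cdot{:}Y^{\otimes(l-1)}{:}\,.\tag{16}$$

(S2) *The radial term.* What remains in (15) is
$$\frac{2\theta}{6}\,\widetilde\Pi\cdot{:}z^{\otimes3}{:}=\frac\theta m\,{:}z|z|^2{:}\,.$$
We have
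$$\frac{z|z|^2}m=\frac{Y|Y|^2}m-Fe,\qquad F=\frac{|Y|^2I+z(z+Y)^{\mathsf T}}m,\qquad|F|=O(1).$$
The derivatives needed in (14) are
$$(a_i\cdot\nabla_s)Fa_i=\frac{2(a_i\cdot Y)a_i+\gamma z}m,\qquad(a_i\cdot\nabla_s)^2Fa_i=\frac{2\gamma a_i}m.$$
Up to constants and permutations of indices, the resulting coefficients are
$$I\otimes L_k/m,\qquad L_k/m,\qquad I\otimes L_{k-2}/m,\qquad L_{k-2}/m,$$
where $L_2=qI$. All of these tend to zero in norm except $I\otimes L_2/m$. That coefficient comes from the term
$$\frac{\rho\mu_4}{3!}\cdot3\sum_i\frac{\gamma\,{:}(a_i\cdot z)^2z{:}}m=\frac\theta m\,{:}z|z|^2{:}\,.$$
The equation therefore closes:
$$(1+\theta)\,\frac{{:}z|z|^2{:}}m\simeq\frac{{:}Y|Y|^2{:}}m.\tag{17}$$

### C. Proof of Theorem 1(c)

By (15)–(17), the cubic coefficient of $\zeta$ is asymptotically $1/3!$ times
$$L_4^\circ+\frac{2\theta}{1+\theta}\widetilde\Pi=L_4-\frac{2\theta^2}{1+\theta}\widetilde\Pi.$$
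This differs from $U_4$ by $o(1)$ in norm, because the small eigenvalues of $T$ contribute only $O(N\rho^4)$ to $|W|^2$. Hence
$$\limsup_{r\to\infty}\|\zeta-\phi_n(Y)\|_2\le\sum_{k>n}\frac{C^k}{\sqrt{k!}}.$$
We combine (3) and (7), use $N\rho^3\to0$, and let $n\to\infty$. This gives
$$J(Y)=\sum_{k\ge4}\frac{|L_k|^2}{(k-1)!}-\frac{2\theta^3}{1+\theta}+o(1).$$

The same formula holds for each $Y_t$, with $\gamma$ replaced by $t\gamma$. By (2), (9) and dominated convergence,
$$D(Y)=\sum_{k\ge4}\frac{|L_k|^2}{2\,k!}-\frac{\theta^2}{12}(3-2\psi(\theta))+o(1).$$
By (13), the sum equals $N\rho^2d+\theta^2/12+o(1)$. Therefore
$$D(Y)=N\rho^2d-\frac{\theta^2}6(1-\psi(\theta))+o(1).$$
Finally, $N\rho^2\Lambda=D(Y)$ by (1), $N\rho^2$ is bounded away from zero, and $\theta^2/6=N\rho^2(2r/m)\,d_4$. ∎

## V. Haar and Kronecker Matrices

### A. Proof of Theorem 1(b)

We compare $H_{\rm Haar}$ with a matrix $G_P$ whose entries are i.i.d. $\mathsf N(0,P/M)$. For a fixed bounded or Gaussian i.i.d. input, the replica formula is a theorem [20] (see also [21]):
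$$\lim_{M\to\infty}\frac{\mathbb E\,\mathcal I(G_P)}N=\min_{0<u\le P}\Big\{I_1(u)+\frac1{2r}\Big(\frac uP-1-\log\frac uP\Big)\Big\}.\tag{18}$$
Here $I_1(u)$ is the mutual information of the scalar channel $\sqrt u\,x_1+Z$. For our input, write $I_1(u)=\frac12\log(1+\rho u)-D_1(u)$.

The scalar output has density $1+\rho f$ with respect to $\mathsf N(0,1)$, where
$$f(t)=\int\exp\big(\sqrt u\,\xi t-u\xi^2/2\big)\,\nu(\mathrm d\xi)-1\ge-1.$$
The Gaussian moments of $f$ are bounded uniformly in $u\le P$, and $\mathbb Ef(Z)^2=\sum_{k\ge2}\mu_k^2u^k/k!$. Its relative entropy with respect to $\mathsf N(0,1)$ is thus $\frac12\rho^2\,\mathbb Ef(Z)^2+O(\rho^3)$. Matching the variance removes $\rho^2u^2/4+O(\rho^3)$. Hence, uniformly in $u\le P$,
$$D_1(u)=\rho^2\sum_{k\ge4}\frac{\mu_k^2u^k}{2\,k!}+O(\rho^3).$$

By (1), $\lim_M\mathbb ED(G_P)/N$ is the difference between the minima (18) for the Gaussian input of variance $\rho$ and for our input. This difference lies between the values of $D_1$ at the two minimizers. After division by $\rho$, both objectives are within $O(\rho)$ of
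$$\frac u2+\frac1{2\beta}\Big(\frac uP-1-\log\frac uP\Big),$$
whose unique minimizer is $\gamma$. Therefore
$$\lim_{M\to\infty}\frac{\mathbb ED(G_P)}{N\rho^2}=d+o(1).\tag{19}$$

The polar factor of $G_P$ is Haar distributed. Fix $\eta>0$ and take $r$ large. With probability tending to one as $M\to\infty$, the eigenvalues of $G_PG_P^{\mathsf T}$ lie in $[(1-\eta)rP,(1+\eta)rP]$ [22]. The exceptional event contributes $o(N)$, since $0\le D(H)\le\rho|H|^2/2$. By monotonicity of $D$,
$$\mathbb ED(G_{P/(1+\eta)})-o(N)\le\mathbb ED(H_{\rm Haar})\le\mathbb ED(G_{P/(1-\eta)})+o(N).$$
The claim follows from (19) and the continuity of $d$ in $P$. ∎

### B. Kronecker-Correlated Channels

As in [3], let $H_{\mathsf w}$ be an $\lfloor\alpha N\rfloor\times N$ matrix with i.i.d. $\mathsf N(0,1/N)$ entries, and let $v_{\mathsf T}$ be the noise variance. After scaling the noise to unit variance, the channel matrix is
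$$H=v_{\mathsf T}^{-1/2}H_{\mathsf w}R^{1/2}.$$
In place of the exponential correlation used in [3], we take $R=F^{\mathsf T}F$, where $F$ is the matrix of Theorem 1(c) scaled to have unit columns. Then $R$ has unit diagonal, so it is a correlation matrix. Let $O$ be an independent Haar orthogonal matrix. The matrix $HO$ is rotation invariant and has the singular values of $H$.

**Corollary 1.** *Fix $\alpha,v_{\mathsf T}>0$, keep the inputs of Section I, and put $P=\alpha/v_{\mathsf T}$. Take the upper or lower limit as $N\to\infty$, and then let $r\to\infty$. Then*
$$\frac{\mathbb E\,\mathcal I(H)-\mathbb E\,\mathcal I(HO)}{N\rho^2}=\frac{2r}m(1-\psi(\theta))\,d_4+o(1).$$
*For large $r$, the correlated channel thus carries strictly more information than its rotated version if $\theta>\theta_*$, and strictly less if $\theta<\theta_*$.*

*Proof.* Since $FF^{\mathsf T}=rI$, we have $R^{1/2}=R/\sqrt r$. So $H=AF$, where $A=(rv_{\mathsf T})^{-1/2}H_{\mathsf w}F^{\mathsf T}$ has size $\lfloor\alpha N\rfloor\times N/r$ and i.i.d. $\mathsf N(0,1/(Nv_{\mathsf T}))$ entries.

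For fixed $\eta>0$ and large $r$, we have $(1-\eta)PI\preceq A^{\mathsf T}A\preceq(1+\eta)PI$ with probability tending to one [22]. By (1),
$$\mathcal I(H)-\mathcal I(HO)=D(AFO)-D(AF).$$
We bound both terms by monotonicity as above, apply Theorem 1(b) and (c) at the energies $(1\pm\eta)P$, and let $\eta\to0$. ∎

If $\beta<\mu_4/(2\theta_*)$, both signs occur for the same inputs and the same correlation matrix, at different noise levels.

## VI. Conclusion

For symmetric bounded inputs in the sparse limit, random singular vectors are optimal to first order in $\rho$ exactly when $\theta\le\theta_*$. Above this threshold, finite blocks of mutually unbiased bases carry more information than arbitrarily large Haar matrices with the same spectrum. The formula shows why. Each block saves $\theta^2/6$ nats by making the fourth cumulant more isotropic. It pays $\frac12(\theta-\log(1+\theta))$ nats for the excess fluctuation of its received energy. The saving grows quadratically in $\theta$, while the cost grows only linearly.

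We make three observations on the scope of these results.

(a) The gain is of order $\rho$ per measurement. It is a fixed fraction of the gap to the Gaussian bound, but a vanishing fraction of the mutual information itself.

(b) For $\theta>\theta_*$, we have matched the bound only along $r=2^{2j-1}+1$. At other large redundancies, the construction achieves asymptotically at least a quarter of the gain that the bound allows.

(c) The results concern the true channel. They do not describe the dynamics of VASP or of mismatched estimators, and they leave open whether Haar matrices are optimal for dense BPSK inputs.

## Appendix: A Useful Lemma

Let $X$ be a centered random vector with a finite moment generating function. Wick ordering is the linear map on polynomials in $X$ generated by
$${:}\exp(\lambda\cdot X){:}\ =\exp\big(\lambda\cdot X-\tfrac12\operatorname{Var}(\lambda\cdot X)\big).$$
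When $\operatorname{Cov}(X)=I$, it maps monomials to Hermite polynomials.

**Lemma 3.** *(a) The tensor $\mathbb E[{:}X^{\otimes l_1}{:}\otimes\dots\otimes{:}X^{\otimes l_p}{:}]$ is a sum over partitions of its indices. The parts are pairs that join different factors, and blocks of size at least three. A pair contributes the covariance, and a block contributes the cumulant tensor of its size.*

*(b) Suppose that $\|\operatorname{Cov}(X)\|$ is bounded and that, for each order at least three, the cumulant tensor has bounded Frobenius norm. Then every vector-valued polynomial $F$ of degree at most $n$ satisfies $\|{:}F{:}\|_p\le C_{n,p}|F|$ for $p<\infty$. The constant does not depend on the dimensions.*

*Proof.* We have
$$\mathbb E\prod_j{:}\exp(\lambda_j\cdot X){:}=\exp\Big(\sum_{i<j}\operatorname{Cov}(\lambda_i\cdot X,\lambda_j\cdot X)+\mathcal K\Big(\sum_j\lambda_j\Big)\Big),$$
where $\mathcal K$ is the cumulant generating function with its quadratic term removed. Comparing coefficients gives (a).

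For (b), take $p$ even and expand $\mathbb E|{:}F{:}|^p$ by (a). We absorb each covariance into an adjacent coefficient tensor, at the cost of its operator norm. Each term is then a full contraction of $p$ coefficient tensors and boundedly many cumulant tensors. No tensor is contracted with itself. By repeated use of Cauchy–Schwarz, the term is at most the product of their Frobenius norms. ∎

## References

[1] D. L. Donoho, A. Maleki, and A. Montanari, "Message-passing algorithms for compressed sensing," *Proc. Nat. Acad. Sci.*, vol. 106, 2009.

[2] S. Rangan, P. Schniter, and A. K. Fletcher, "Vector approximate message passing," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[3] Q. Chen, H. Zhang, and H. Zhu, "Vector approximate survey propagation," arXiv:2311.05111.

[4] T. Takahashi and Y. Kabashima, "Macroscopic analysis of vector approximate message passing in a model-mismatched setting," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

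[5] R. Dudeja, S. Sen, and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices," arXiv:2208.02753.

[6] N. Gorini, C. Jones, D. Kunisky, and L. Pesenti, "Universality of first-order methods on random and deterministic matrices," arXiv:2604.11729.

[7] A. Hatabu, K. Takeda, and Y. Kabashima, "Statistical mechanical analysis of the Kronecker channel model for multiple-input multiple-output wireless communication," *Phys. Rev. E*, vol. 80, 2009.

[8] M. Rupf and J. L. Massey, "Optimum sequence multisets for synchronous code-division multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[9] K. Kitagawa and T. Tanaka, "Optimization of sequences in CDMA systems: A statistical-mechanics approach," *Computer Networks*, vol. 54, 2010.

[10] A. M. Tulino, G. Caire, S. Verdú, and S. Shamai, "Support recovery with sparsely sampled free random matrices," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

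[11] L. Liu, Y. Chi, S. Huang, and Z. Zhang, "Random multiplexing," arXiv:2512.24087.

[12] M. Payaró and D. P. Palomar, "On optimal precoding in linear vector Gaussian channels with arbitrary input distribution," in *Proc. IEEE Int. Symp. Inf. Theory*, 2009.

[13] M. Haikin, R. Zamir, and M. Gavish, "Random subsets of structured deterministic frames have MANOVA spectra," *Proc. Nat. Acad. Sci.*, vol. 114, 2017.

[14] H. Monajemi, S. Jafarpour, M. Gavish, Stat 330/CME 362 Collaboration, and D. L. Donoho, "Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices," *Proc. Nat. Acad. Sci.*, vol. 110, 2013.

[15] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Rate of convergence and Edgeworth-type expansion in the entropic central limit theorem," *Ann. Probab.*, vol. 41, 2013.

[16] D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," *Ann. Probab.*, vol. 33, 2005.

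[17] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, 1997.

[18] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[19] V. M. Sidel'nikov, "New bounds for densest packing of spheres in $n$-dimensional Euclidean space," *Math. USSR-Sb.*, vol. 24, 1974.

[20] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Nat. Acad. Sci.*, vol. 116, 2019.

[21] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.
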